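# Subnetwork Selection for Choice-Based Airline Schedule Design with Optional Flights: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

Yan, Barnhart and Vaze (2022) bound the optimal profit of a choice-based schedule design and fleet assignment model by partitioning the flights into subnetworks and splitting fares with a linear program. They ask for methods, possibly with performance guarantees, that choose a sufficiently fragmented partition to minimize this bound. We determine the best possible guarantee when all flights are optional and the airline's share of every market is at most $\sigma\in(0,1)$. If subnetworks may contain at most $q\ge2$ flights, then putting each flight in its own subnetwork is within the factor

$$\gamma_q=\frac{q-1+\sigma}{q-1-(q-2)\sigma}$$

of the best partition. Unless P = NP, no polynomial-time algorithm achieves a smaller constant, for any fixed $q$ and $\sigma$. This holds with multinomial logit demand, four fleet types and two-leg itineraries. It holds even if some admissible partition gives an exact bound and the algorithm may use subnetworks with $n^{1-\varepsilon}$ of the $n$ flights. If the input instead prescribes a minimum number of subnetworks, or limits the number of flights in large subnetworks, the threshold is $1/(1-\sigma)$. With mandatory flights, no constant factor is possible unless P = NP.

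*Key words*: Airline, Schedule Design, Fleet Assignment, Decomposition, Passenger Choice, Hardness of Approximation

## 1. Introduction

An airline's flights are linked by its passengers in two ways. Connecting passengers need seats on several flights, and passengers who cannot book one flight may switch to another. Planning models that capture both effects are hard to solve at full scale, which makes it attractive to evaluate revenue on small groups of flights separately.

Yan et al. (2022) develop this idea for choice-based schedule design and fleet assignment. For a partition $\Pi$ of the flights, their fare split linear program returns an upper bound $\tilde V_{\mathsf{FS}}(\Pi)$ on profit. They use this bound to measure the quality of $\Pi$, and they construct $\Pi$ greedily. In their Section 5.2 they propose minimizing $\tilde V_{\mathsf{FS}}(\Pi)$ directly under a fragmentation requirement, and ask for efficient formulations or heuristics, possibly with guarantees. We call this the *partition problem*.

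This paper settles its worst-case approximability under three natural fragmentation requirements. The contributions are the following.

- *A guarantee in terms of market share*: Suppose all flights are optional, as in the main experiments of Yan et al., and all market shares are at most $\sigma$. Then every partition is within $\gamma_q$ of the best partition into subnetworks of at most $q$ flights. The factor applies to profit and does not depend on fares, costs, capacities or itinerary lengths.
- *A matching lower bound for every $q\ge2$*: It is NP-hard to distinguish instances in which subnetworks of at most $q$ flights can give an exact bound from instances in which subnetworks of up to $n^{1-\varepsilon}$ flights always overstate profit by a factor of at least $\gamma_q-\varepsilon$. In the second case the overstatement persists under every fare split, even when the decomposed model is solved to integer optimality.
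- *Other fragmentation requirements*: For optional flights, the threshold is $1/(1-\sigma)$ when the input prescribes a minimum number of subnetworks or limits the number of flights in large subnetworks. Under all three requirements, two mandatory flights make every constant factor NP-hard.

Splitting a subnetwork never lowers the bound, so single flights form the worst partition. Our results say that, unless P = NP, no efficient method has a better guarantee than this worst choice. They concern the bound in the worst case. They do not measure the realized profit of the resulting schedule, and they are consistent with the good empirical performance reported by Yan et al.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the guarantee, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in Appendix A.

## 2. Related Literature

**Subnetwork Decomposition and Fare Allocation.** Barnhart et al. (2009) introduced subnetwork-based fleet assignment. Yan et al. (2022), the closest work to ours, extended it to the model of Wang et al. (2014), which evaluates revenue with the sales-based linear program of Gallego et al. (2015). They bound the error of a given partition by the maximum revenue of products whose removal makes it independent. That bound does not compare a partition with the best one. We know of no earlier guarantee or inapproximability result for their partition problem.

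In network revenue management, Kunnumkal and Topaloglu (2010) optimize the allocation of fares to single legs under customer choice. Kunnumkal and Talluri (2016) bound the gaps between several relaxations of the dynamic program. Neither paper selects a partition. Our Proposition 1 applies the usual primal interpretation of Lagrangian decomposition (Guignard and Kim 1987).

**Choosing a Decomposition.** Ryan et al. (2020) group the scenarios of a stochastic program to optimize a proxy for bound improvement. They prove NP-hardness and solve a special case by matching. For graph partitioning, Andreev and Räcke (2006) rule out finite factors under exact balance, but obtain polylogarithmic factors once balance is relaxed. Lee (2019) gives an $O(\log q)$-approximation for cutting a graph into pieces of at most $q$ vertices by deleting edges. The fare split bound behaves differently from a cut: it is hard already for pairs, and polynomially larger pieces do not help.

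**Tools.** We use the hardness of Label Cover (Arora et al. 1998, Feige 1998, Raz 1998) and explicit expanders (Gabber and Galil 1981). The proof of Theorem 2 also borrows the standard calculations behind the expander mixing lemma (see Hoory et al. 2006) and the leftover hash lemma (Impagliazzo et al. 1989).

## 3. The Choice-Based Model and the Partition Problem

Let $\mathcal L$, $\mathcal P$ and $\mathcal M$ be the sets of flights, fare products and markets, and write $[n]=\{1,\dots,n\}$. The variable $x_{l,f}$ indicates that flight $l$ is flown by a compatible fleet type $f$, with $\mathrm{CAP}_f$ seats and cost $c_{l,f}$. The set $X$ contains the binary vectors $\mathbf x$ for which:

- each mandatory flight receives one fleet type, and each optional flight at most one;
- aircraft flow is conserved in the daily time-space network of each type;
- the number of aircraft used does not exceed the number available of each type.

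We assume $X\neq\emptyset$ and write $\tilde X$ for the continuous relaxation.

Product $p$ has fare $h_p\ge0$, and $\delta_{l,p}$ indicates whether it uses flight $l$. The consideration sets $\mathcal P(m)$ partition $\mathcal P$. As in Yan et al., a market may be narrower than an origin-destination pair. Market $m$ has demand $\Lambda_m$ and outside attractiveness $w_m>0$. Product $p$ has attractiveness $w_p>0$ and shadow attractiveness $\tilde w_p\in[0,w_p]$. The multinomial logit (MNL) model is the case $\tilde w_p=0$.

Put $\theta_p=1-\tilde w_p/w_p$ and $\bar w_m=w_m+\sum_{p\in\mathcal P(m)}\tilde w_p$. The sales-based linear program constrains product sales $s_p$ and outside sales $s_m$ by $\sum_{p\in\mathcal P(m)}\theta_ps_p+(\bar w_m/w_m)s_m=\Lambda_m$ and $s_p/w_p\le s_m/w_m$. Eliminating $s_m$ gives

$$\frac{\bar w_m}{w_p}s_p+\sum_{p'\in\mathcal P(m)}\theta_{p'}s_{p'}\le\Lambda_m,\qquad \forall m\in\mathcal M,\ p\in\mathcal P(m).\tag{1}$$

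Let $\mathcal S$ be the set of $\mathbf s\ge0$ satisfying (1). It is closed under lowering coordinates toward zero. The revenue $r(\mathbf x;\mathbf h)$ is the maximum of $\mathbf h\cdot\mathbf s$ over $\mathbf s\in\mathcal S$ subject to

$$\sum_{p}\delta_{l,p}s_p\le\sum_f\mathrm{CAP}_fx_{l,f},\qquad\forall l\in\mathcal L.\tag{2}$$

Let $V$ and $\tilde V$ be the maxima of $r(\mathbf x;\mathbf h)-\mathbf c\cdot\mathbf x$ over $X$ and $\tilde X$. We define the *share* of market $m$ as

$$\sigma_m=\frac{\sum_{p\in\mathcal P(m)}(w_p-\tilde w_p)}{w_m+\sum_{p\in\mathcal P(m)}w_p}.$$

This equals the airline's unconstrained market share under MNL, and is never larger than that share.

Now let $\Pi=\{\mathcal L^1,\dots,\mathcal L^K\}$ partition the flights into subnetworks. Let $\mathcal P^k$ contain the products that use a flight of $\mathcal L^k$. The local decision $\mathbf x^k$ agrees with $\mathbf x$ on $\mathcal L^k$ and assigns the largest compatible aircraft to every other flight. A *fare split* $\mathcal H$ consists of vectors $\mathbf h^k\ge0$, supported on $\mathcal P^k$, that sum to $\mathbf h$. The fare split bound is

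$$\tilde V_{\mathsf{FS}}(\Pi)=\min_{\mathcal H}\ \max_{\mathbf x\in\tilde X}\ \Big\{\sum_{k=1}^Kr(\mathbf x^k;\mathbf h^k)-\mathbf c\cdot\mathbf x\Big\}.\tag{3}$$

Replacing $\tilde X$ by $X$ defines $V_{\mathsf{FS}}(\Pi)$. These are the definitions in the main text of Yan et al. The linear program in their appendix omits the shadow attractiveness of products outside $\mathcal P^k$, which makes no difference under MNL.

Their Corollary 2 gives

$$V\le V_{\mathsf{FS}}(\Pi)\le\tilde V_{\mathsf{FS}}(\Pi),\qquad \tilde V\le\tilde V_{\mathsf{FS}}(\Pi).\tag{4}$$

The partition problem is to minimize $\tilde V_{\mathsf{FS}}(\Pi)$ subject to a fragmentation requirement. Yan et al. leave that requirement unspecified, so we consider three.

- **(F1)** Every subnetwork has at most $q$ flights.
- **(F2)** At most $B$ flights lie in subnetworks with more than $q$ flights.
- **(F3)** There are at least $K_0$ subnetworks.

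Here $q\ge2$ is fixed, while $B\ge0$ and $K_0\le|\mathcal L|$ are part of the input. Requirement (F1) makes every subnetwork small enough for composite variables, which enumerate its fleet assignments. Requirement (F2) corresponds to the mixed formulation of Yan et al., in which only the small subnetworks use such variables. The single-flight partition satisfies all three.

## 4. Approximation Analysis

We first remove the fare split from (3). For $\mathcal Q\subseteq\mathcal P$, let $\mathbf s[\mathcal Q]$ agree with $\mathbf s$ on $\mathcal Q$ and be zero elsewhere.

**Definition 1.** A pair $(\mathbf x,\mathbf s)$ with $\mathbf x\in\tilde X$ and $\mathbf s\ge0$ is *$\Pi$-feasible* if it satisfies (2) and $\mathbf s[\mathcal P^k]\in\mathcal S$ for every $k$. Its *profit* is $\mathbf h\cdot\mathbf s-\mathbf c\cdot\mathbf x$.

**Proposition 1.** *$\tilde V_{\mathsf{FS}}(\Pi)$ is the largest profit of a $\Pi$-feasible pair. Moreover, $V_{\mathsf{FS}}(\Pi)$ is at least the profit of any $\Pi$-feasible pair with $\mathbf x\in X$.*

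Thus the optimal fare split restores every capacity constraint. What it loses is competition between products that no subnetwork sees together. Market share limits the size of that loss.

**Theorem 1.** *Suppose all flights are optional and $\sigma_m\le\sigma<1$ for all $m$. For every partition $\Pi$ and every partition $\Pi'$ satisfying (F1),*

$$\tilde V_{\mathsf{FS}}(\Pi)\le\gamma_q\,\tilde V_{\mathsf{FS}}(\Pi')\qquad\text{and}\qquad\tilde V_{\mathsf{FS}}(\Pi)\le\frac{\tilde V}{1-\sigma}.$$

The factor increases from $\gamma_2=1+\sigma$ toward $1/(1-\sigma)$. At $\sigma=1/2$, it equals $3/2$, $5/3$ and $7/4$ for $q=2,3,4$.

The second inequality bounds the profit approximation ratio $(\tilde V_{\mathsf{FS}}(\Pi)-\tilde V)/\tilde V$ of Yan et al. by $\sigma/(1-\sigma)$. Under independent demand, where $\tilde w_p=w_p$, this ratio is zero for every partition and therefore cannot guide the choice among them.

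## 5. Matching Lower Bounds

### 5.1. Main Results

Call an instance *$\sigma$-simple* if all flights are optional, there are four fleet types, every itinerary has two legs, and every market is MNL with share exactly $\sigma$.

**Theorem 2.** *Fix an integer $q\ge2$ and rationals $0<\varepsilon<\sigma<1$. For $\sigma$-simple instances with $V=\tilde V>0$, it is NP-hard to distinguish the following cases.*

*(a) Some partition into subnetworks of at most $q$ flights has $\tilde V_{\mathsf{FS}}(\Pi)=V$.*

*(b) Every partition into subnetworks of at most $\max\{q,|\mathcal L|^{1-\varepsilon}\}$ flights has $V_{\mathsf{FS}}(\Pi)\ge(\gamma_q-\varepsilon)V$.*

Case (a) concerns the weakest decomposition bound in (4), and case (b) the strongest. By Theorem 1 of Yan et al., the continuous relaxations of their composite-variable formulations, with optimized fare splits, lie between these two. The same gap therefore holds for all of them.

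**Theorem 3.** *Fix an integer $C\ge1$ and rationals $0<\varepsilon<\sigma<1$. Given an integer $B$ and a $\sigma$-simple instance with $V=\tilde V>0$, it is NP-hard to distinguish the following cases.*

*(a) Some partition with at most $B$ flights in subnetworks of size greater than one has $\tilde V_{\mathsf{FS}}(\Pi)=V$.*

*(b) Every partition with at most $CB$ flights in subnetworks of size greater than $C$ has $V_{\mathsf{FS}}(\Pi)\ge\big(\frac1{1-\sigma}-\varepsilon\big)V$.*

Together with Theorem 1, these results give the thresholds.

**Corollary 1.** *Assume P ≠ NP and fix $\sigma\in(0,1)$. For instances with all flights optional and all shares at most $\sigma$, the best constant factor achievable in polynomial time is $\gamma_q$ under (F1), and $1/(1-\sigma)$ under (F2) or (F3). If two flights may be mandatory, no constant factor is achievable under any of the three requirements, even when $\tilde V>0$.*

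The construction also shows, without a complexity assumption, that very large subnetworks need not improve the second bound in Theorem 1.

**Corollary 2.** *For all rationals $0<\varepsilon<\sigma<1$, there is a $\sigma$-simple instance with $V=\tilde V>0$ in which every partition into subnetworks of at most $|\mathcal L|^{1-\varepsilon}$ flights has $V_{\mathsf{FS}}(\Pi)\ge\big(\frac1{1-\sigma}-\varepsilon\big)V$.*

### 5.2. A Network That Takes Minima

Both reductions use one flight network. Its markets make the analysis behind Theorem 1 nearly tight. Its routes make profit depend on the *minimum* of the revenues of several groups of markets, so that a partition needs to evaluate only one of those groups correctly.

**Constants.** Fix $q$, $\sigma$ and $\varepsilon$, and let $W=\sigma/(1-\sigma)$. For an integer $M\ge3$ with $1/(M-1)<W$, put

$$w^*=\frac1{M-1},\qquad w^\circ=\frac{W-w^*}{q-1},\qquad g=\frac{(q-1)w^\circ}{1+w^\circ}.$$

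As $M$ grows, $1+g$ tends to $1+\frac{(q-1)W}{q-1+W}=\gamma_q$. Fix $M$ with $1+g\ge\gamma_q-\varepsilon/4$ and $gM\ge2$. Fix a rational $\eta\in(0,1/2]$ with $g\eta\le\varepsilon/4$, and let $\zeta=\eta^2/(1+2q^2)$. The construction has a size parameter $N$, and we write $N'=(1-\eta)gMN\ge N$.

**Definition 2.** A *pattern* consists of a set $A$ of *rings*, a number $J$ of *options* per ring, a set $\mathcal D$ of *feeders*, and a nonempty list $\mathcal T_{e,j}$ of $q$-tuples of feeders for every $e\in A$ and $j\in[J]$.

**Flights.** Given a pattern, create an origin $\mathsf O$ and a hub $\mathsf H$. For each option $(e,j)$, create a destination $\mathsf B_{e,j}$ and $M$ further airports $\mathsf C_{e,j,1},\dots,\mathsf C_{e,j,M}$, called *stops*. Table 1 lists the flights. Each is optional and compatible only with its listed fleet type.

| Type | Route | Parallel flights | Cost per flight |
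|---|---|---|---|
| 0 | $\mathsf O\to\mathsf H$ (the feeders) | $\lvert\mathcal D\rvert$ | 0 |
| 0 | $\mathsf H\to\mathsf O$ | $\lvert\mathcal D\rvert$ | 0 |
| 1 | $\mathsf H\to\mathsf B_{e,j}$ (*premium pool*) | $N$ | $M$ |
| 1 | each leg of $\mathsf B_{e,j}\to\mathsf C_{e,j,1}\to\dots\to\mathsf C_{e,j,M}\to\mathsf H$ | $N$ | 0 |
| 2 | $\mathsf H\to\mathsf B_{e,j}$ (*economy pool*) | $N'$ | 1 |
| 2 | each leg of $\mathsf B_{e,j}\to\mathsf C_{e,j,t}\to\mathsf H$, for $t\in[M]$ | $N'$ | 0 |
| 3 | each leg of the cycle through the $JM$ stops of $e$ in lexicographic order (*ring flights*) | $N+N'$ | $(J-1)/J$ |

**Table 1.** Flights of the constructed network.

Types 1, 2 and 3 have one unit of seating capacity. Type 0 has $|A|J(N+N')$ units, the total capacity of all pools. Each type has $|\mathcal L|$ aircraft. Feeders and ring flights operate in the morning and all other flights in the afternoon, with enough time to connect. Flights of type 1 or 2 that leave a stop are its *exit flights*.

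**Markets.** All markets are MNL with $w_m=1$. Products that share an itinerary are distinct fare classes.

Option $(e,j)$ has one *main market* for each combination of a tuple $(l_1,\dots,l_q)$ in $\mathcal T_{e,j}$, a flight $b_1$ of its premium pool, and flights $b_2,\dots,b_q$ of its economy pool, with repetitions allowed. These markets have equal demands, which sum to $MN$. Product $i\in[q]$ flies $l_i$ and then $b_i$. Product 1 is *premium*, with fare $M$ and attractiveness $w^*$. The others are *economy*, with fare 1 and attractiveness $w^\circ$. Constraint (1) for the premium product reads

$$Ms_1+s_2+\dots+s_q\le\Lambda_m.\tag{5}$$

The left side is the market's revenue. By contrast, offering each product alone and adding the $q$ revenues gives $(1+g)\Lambda_m$.

Each stop also has a *transfer market* for every pair of an arriving ring flight and an exit flight. Its only product uses these two flights and has fare 1 and attractiveness $W$. Its demand is $1/\sigma$, so (1) reads $s_p\le1$.

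Given a partition $\Pi$, call a tuple *intact* if its entries lie in one subnetwork, and *scattered* if they lie in $q$ different subnetworks. Let $\phi_{e,j}$ be the fraction of $\mathcal T_{e,j}$ that is not scattered, and set

$$\phi(\Pi)=\frac1{|A|}\sum_{e\in A}\max_{j\in[J]}\phi_{e,j}.$$

**Proposition 2.** *There is an integer $\kappa$, depending only on $q,\sigma,\varepsilon$, with the following property. For every pattern and every positive multiple $N$ of $\kappa$, the construction gives a $\sigma$-simple instance with at most $2|\mathcal D|+\kappa|A|JN$ flights, in time polynomial in $N$ and the size of the pattern. Moreover:*

1. *$V=\tilde V=|A|MN$.*
2. *If every ring has an option whose tuples are all intact, then $\tilde V_{\mathsf{FS}}(\Pi)=V$.*
3. *If $\phi(\Pi)\le\zeta$ and every subnetwork has at most $\zeta N$ flights, then $V_{\mathsf{FS}}(\Pi)\ge(\gamma_q-\varepsilon)V$.*

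The constant $\zeta$ does not depend on $J$. This allows the reductions to use as many options as they need.

### 5.3. Choosing the Pattern

A *Label Cover* instance is a bipartite graph with sides $A$ and $U$, regular on each side, with a map $\pi_{eu}:[J]\to[R]$ on every edge. Labels $j_e\in[J]$ and $a_u\in[R]$ satisfy the edge $eu$ if $\pi_{eu}(j_e)=a_u$. The *value* is the largest fraction of edges that one labeling satisfies. We use two published results.

**Fact 1** (Arora et al. 1998, Feige 1998, Raz 1998). *For every $\delta>0$ there are constants $J,R$ and a polynomial-time reduction from SAT to Label Cover that maps satisfiable formulas to instances of value 1, and unsatisfiable formulas to instances of value at most $\delta$.*

**Fact 2** (Gabber and Galil 1981; Hoory et al. 2006, Theorem 8.2). *For every $\lambda>0$ there is a constant $D$ such that, for every perfect square $N$, one can construct permutations $\tau_1,\dots,\tau_D$ of $[N]$ in time polynomial in $N$ with the following property. The operator $(\mathbf Tz)(v)=D^{-1}\sum_{d}z(\tau_d(v))$ is symmetric, and $\|\mathbf Tz\|_2\le\lambda\|z\|_2$ whenever $\sum_vz(v)=0$.*

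The cited construction has eight permutations and $\lambda=5\sqrt2/8$. Taking all compositions of a fixed length gives the stated form.

In our reductions, rings are the vertices of $A$ and options are their labels. A partition expresses a label for $u\in U$ by how it groups the feeders associated with $u$. For Theorem 2, expansion prevents even very large subnetworks from expressing many labels at once. For Theorem 3, the budget $B$ plays this role.

### 5.4. The Role of the Fare Split

The lower bounds depend on the form of (3). Standard Lagrangian relaxation (Geoffrion 1974) shows that a small change to that form avoids them. Write (1) as $\mathbf G\mathbf s\le\mathbf b$. Let $\boldsymbol\alpha\ge0$ be optimal multipliers of these constraints in the linear program for $\tilde V$, and define net fares $\mathbf h'=(\mathbf h-\mathbf G^\top\boldsymbol\alpha)^+$.

**Proposition 3.** *For every instance and partition, splitting $\mathbf h'$ instead of $\mathbf h$ and adding the constant $\boldsymbol\alpha\cdot\mathbf b$ gives an upper bound on $r(\mathbf x;\mathbf h)$ for all $\mathbf x\in\tilde X$. With this change, the value of (3) is exactly $\tilde V$.*

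On the instances of Corollary 2, single flights with net fares therefore give an exact bound. Subnetworks of $|\mathcal L|^{1-\varepsilon}$ flights with the original fares lose almost the full factor $1/(1-\sigma)$.

## 6. Concluding Remarks and Future Directions

For optional flights, the approximability of the partition problem is determined by market share and subnetwork size. Unless P = NP, no efficient partitioning method improves on the constant guaranteed by single flights, even though the best partition can be exact. Pricing the market constraints removes the excess over $\tilde V$ for every partition, but we make no claim about the schedules that this change produces.

Our instances use connecting itineraries and many markets per origin-destination pair. It remains open whether the thresholds persist for nonstop networks, or when each origin-destination pair is a single market. Guarantees on the realized profit of the selected schedule are another open direction.

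## Appendix A: Proofs of Technical Results

**Proof of Proposition 1.** Let $Y$ be the polytope of all $(\mathbf x,\mathbf s^1,\dots,\mathbf s^K)$ such that $\mathbf x\in\tilde X$ and each $\mathbf s^k$ is feasible for $r(\mathbf x^k;\cdot)$. The fare splits also form a polytope. By the minimax theorem,

$$\tilde V_{\mathsf{FS}}(\Pi)=\max_Y\min_{\mathcal H}\Big\{\sum_k\mathbf h^k\cdot\mathbf s^k-\mathbf c\cdot\mathbf x\Big\}=\max_Y\Big\{\sum_ph_p\min_{k:\,p\in\mathcal P^k}s^k_p-\mathbf c\cdot\mathbf x\Big\}.$$

Given a point of $Y$, put $s_p=\min_{k:p\in\mathcal P^k}s_p^k$. Then $\mathbf s[\mathcal P^k]\le\mathbf s^k$, so $\mathbf s[\mathcal P^k]\in\mathcal S$. For $l\in\mathcal L^k$, every product using $l$ lies in $\mathcal P^k$, and $\mathbf x^k$ agrees with $\mathbf x$ on $l$. Hence (2) holds, and $(\mathbf x,\mathbf s)$ is $\Pi$-feasible with the same value.

Conversely, let $(\mathbf x,\mathbf s)$ be $\Pi$-feasible. The decision $\mathbf x^k$ offers at least as many seats as $\mathbf x$ on every flight, so $\mathbf s[\mathcal P^k]$ is feasible for $r(\mathbf x^k;\cdot)$. For every fare split,

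$$\sum_kr(\mathbf x^k;\mathbf h^k)\ge\sum_k\mathbf h^k\cdot\mathbf s[\mathcal P^k]=\mathbf h\cdot\mathbf s.$$

This gives the reverse inequality and, when $\mathbf x\in X$, the second statement. □

**Proof of Theorem 1.** Let $(\mathbf x,\mathbf s)$ be $\Pi$-feasible. By Proposition 1, the first inequality follows if $(\mathbf x/\gamma_q,\mathbf s/\gamma_q)$ is $\Pi'$-feasible. All flights are optional, so $\mathbf 0\in\tilde X$, and convexity gives $\mathbf x/\gamma_q\in\tilde X$. Scaling preserves (2).

It remains to check (1). Fix a market $m$ and a subnetwork $\{l_1,\dots,l_n\}$ of $\Pi'$, where $n\le q$. Let $\mathcal Q$ contain the products of $m$ that use this subnetwork. It suffices to check the constraints indexed by $p\in\mathcal Q$. They imply the other constraints of $m$ when $\mathcal Q\neq\emptyset$, and those constraints are trivial otherwise.

Fix $p\in\mathcal Q$ and order the flights so that $p$ uses $l_1$. Let $\mathcal Q_i$ contain the products of $\mathcal Q$ that use $l_i$ but none of $l_1,\dots,l_{i-1}$. Put

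$$T_i=\sum_{p'\in\mathcal Q_i}\theta_{p'}s_{p'},\qquad W_i=\sum_{p'\in\mathcal Q_i}\frac{\theta_{p'}w_{p'}}{\bar w_m}.$$

Then $\sum_iW_i\le\sigma_m/(1-\sigma_m)\le W$, where $W=\sigma/(1-\sigma)$.

All products in $\mathcal Q_i$ use the subnetwork of $\Pi$ that contains $l_i$, so $\mathbf s[\mathcal Q_i]\in\mathcal S$. For $i=1$ this gives $(\bar w_m/w_p)s_p+T_1\le\Lambda_m$. For any $i$ and $p'\in\mathcal Q_i$, it gives $s_{p'}\le(w_{p'}/\bar w_m)(\Lambda_m-T_i)$. Multiplying by $\theta_{p'}$ and summing yields $T_i\le W_i(\Lambda_m-T_i)$. Therefore

$$\frac{\bar w_m}{w_p}s_p+\sum_{i=1}^nT_i\le\Lambda_m\Big(1+\sum_{i=2}^n\frac{W_i}{1+W_i}\Big)\le\Lambda_m\Big(1+\frac{(q-1)W}{q-1+W}\Big)=\gamma_q\Lambda_m.$$

For the second inequality, pad the sum with zeros to $q-1$ terms and use that $z/(1+z)$ is increasing and concave. This proves the first claim.

For the second claim, take $\Pi'=\{\mathcal L\}$ and $q=\max\{2,|\mathcal L|\}$. Then $\tilde V_{\mathsf{FS}}(\Pi')=\tilde V\ge0$, and $\gamma_q\le1+W=1/(1-\sigma)$. □

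**Proof of Proposition 2.** The number of flights is

$$2|\mathcal D|+|A|J\big[(M+2)N+(2M+1)N'+M(N+N')\big].$$

The ratio $N'/N$ is a rational constant. Choose an integer $\kappa\ge4/\varepsilon$ such that $(1-\eta)gM\kappa$ is an integer and the bracket is at most $\kappa N$. Since $q$ is fixed, the number of markets is polynomial. Every market has total product attractiveness $W$, and hence share $\sigma$.

*Step 1: feasible schedules.* A vector $\mathbf x$ with entries in $[0,1]$ lies in $\tilde X$ exactly when total arrivals equal total departures for each fleet type at each airport. Necessity follows by summing flow conservation over the day. For sufficiency, station at each airport at midnight as many aircraft of each type as depart from it during the day. The number on the ground never becomes negative and returns to its initial value. At most $|\mathcal L|$ aircraft are used.

*Step 2: an upper bound on profit.* Let $(\mathbf x,\mathbf s)$ be $\Pi$-feasible. Type 0 flights are free, so all revenue and cost can be attributed to rings. Fix a ring $e$.

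By Step 1, every leg of its type 3 cycle carries the same total flow $y$. Its ring flights therefore cost $(J-1)My$. Let $z_{j,t}$ be the total flow on the exit flights of $\mathsf C_{e,j,t}$, and let $Z_j=\sum_tz_{j,t}$. Type 1 flow through $\mathsf B_{e,j}$ visits all $M$ stops of the option, while type 2 flow visits one. Hence

$$Z_j=M\cdot(\text{premium pool flow})+(\text{economy pool flow}).$$

This is also the cost of the two pools.

Let $\rho_j$ be the revenue of the main markets of option $j$. The pool capacities give $\rho_j\le Z_j$. Transfer revenue at stop $\mathsf C_{e,j,t}$ is at most $\min\{z_{j,t},y\}$. The profit of the ring is thus at most

$$\sum_{j=1}^J\big[\rho_j-Z_j+\min\{Z_j,My\}\big]-(J-1)My\le\min_j\rho_j.\tag{6}$$

To see the inequality, observe that bracket $j$ is at most $\rho_j$ and also at most $My$. Use the first bound for a minimizing option and the second for the other $J-1$ options.

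If all tuples of option $j$ are intact, each of its main markets lies entirely in some $\mathcal P^k$. Then (5) holds in each of these markets, and $\rho_j\le MN$. Under the hypothesis of statement 2, Proposition 1 and (6) give $\tilde V_{\mathsf{FS}}(\Pi)\le|A|MN$. Taking $\Pi=\{\mathcal L\}$ gives $\tilde V\le|A|MN$.

*Step 3: an integer schedule.* Let $\Pi$ be arbitrary. Call a main market *separated* if no $\mathcal P^k$ contains two of its products. Let $\psi_e$ be the maximum, over the options of $e$, of the fraction of main markets that are not separated.

Give each product of a main market an *allowance*, as follows. A premium product receives $\Lambda_m/M$. An economy product receives $\Lambda_mw^\circ/(1+w^\circ)$ if its market is separated, and zero otherwise. Suppose sales stay within these allowances. Then each $\mathbf s[\mathcal P^k]$ has at most one positive entry per main market, and that entry is at most $\Lambda_mw_p/(1+w_p)$. It therefore satisfies (1) in these markets.

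By symmetry, the allowances on each premium pool flight sum to 1. If all markets were separated, those on each economy pool flight would sum to $gMN/N'=1/(1-\eta)$. The markets that are not separated remove at most $\psi_eN'/(1-\eta)$ in total from an economy pool of ring $e$. A flight whose total falls below 1 has lost more than $\eta/(1-\eta)$. Consequently, at least $N'(1-\psi_e/\eta)$ flights of each such pool retain a total allowance of at least 1. Put

$$n_e=\max\big\{0,\ \lfloor N'(1-\psi_e/\eta)/M\rfloor\big\}.$$

Fly all flights of types 0 and 1, and sell every premium allowance. In each option of ring $e$, fly $Mn_e$ economy pool flights with total allowance at least 1, and sell exactly one unit on each within the allowances. These sales can be chosen independently, because each product uses only one pool flight. Return $n_e$ of these aircraft to the hub through each stop of the option.

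Finally, fly $N+n_e$ ring flights on each leg of the cycle of $e$. Every stop now has $N+n_e$ arriving ring flights and equally many exit flights. Match them and sell one transfer ticket per pair.

This schedule is integral and balanced. All capacities are respected, including those of the feeders, since their total load is at most the total pool capacity. The pair $(\mathbf x,\mathbf s)$ is therefore $\Pi$-feasible. Main market revenue equals pool cost, so ring $e$ earns

$$JM(N+n_e)-(J-1)M(N+n_e)=M(N+n_e).$$

Proposition 1 gives

$$V_{\mathsf{FS}}(\Pi)\ge\sum_{e\in A}M(N+n_e).\tag{7}$$

For $\Pi=\{\mathcal L\}$, this gives $V\ge|A|MN$. Together with Step 2 and (4), it proves statements 1 and 2.

*Step 4: most markets are separated.* Assume the hypotheses of statement 3, and draw a main market of option $(e,j)$ uniformly. Its tuple and its $q$ pool flights are independent and uniform. The market fails to be separated only if flights of two different products lie in one subnetwork.

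This happens for some two feeders with probability $\phi_{e,j}$. There are $3\binom q2\le2q^2$ other pairs of flights to consider, and each includes a pool flight. Conditional on the other flight of the pair, the pool flight lies in the same subnetwork with probability at most $\zeta N/N=\zeta$. The average of $\psi_e$ over $e$ is therefore at most $\phi(\Pi)+2q^2\zeta\le\eta^2$.

Since $Mn_e\ge N'(1-\psi_e/\eta)-M$, inequality (7) yields

$$\frac{V_{\mathsf{FS}}(\Pi)}V\ge1+g(1-\eta)^2-\frac1N\ge1+g-2g\eta-\frac1N\ge\gamma_q-\varepsilon.\qquad\square$$

**Proof of Theorem 2.** Take $\zeta$ and $\kappa$ from Section 5.2. Put $\lambda=\zeta/(2q)$, take $D$ from Fact 2, and apply Fact 1 with $\delta=D^{-q}$. All of these quantities, as well as $J$ and $R$, are constants.

*The pattern.* Given a Label Cover instance, let $\Gamma=2q|U|D^{qR}+\kappa|A|J$. Choose the smallest perfect square $N$ that is divisible by $\kappa$ and satisfies $N^\varepsilon\ge\Gamma/\lambda^2$. It is polynomial in the size of the instance.

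For each $u\in U$ and each map $\chi:[R]\to[D]^q$, create a *block* of feeders $(u,\chi,i,v)$, with $i\in[q]$ and $v\in[N]$. For a *direction* $\mathbf d\in[D]^q$, the *lines* of this block are the $N$ tuples

$$\big((u,\chi,i,\tau_{d_i}(v))\big)_{i\in[q]},\qquad v\in[N].$$

The lines of any one direction partition the block. The list $\mathcal T_{e,j}$ contains, for every neighbor $u$ of $e$ and every $\chi$, the lines of block $(u,\chi)$ in direction $\chi(\pi_{eu}(j))$.

Apply Proposition 2. Since $|\mathcal L|\le\Gamma N$ and $q\le\Gamma$,

$$\max\{q,|\mathcal L|^{1-\varepsilon}\}\le\Gamma N^{1-\varepsilon}\le\lambda^2N\le\zeta N.\tag{8}$$

*Value 1 implies (a).* Let labels $(j_e),(a_u)$ satisfy every edge. Partition each block $(u,\chi)$ into its lines of direction $\chi(a_u)$, and leave every other flight alone in its subnetwork. All tuples of every option $(e,j_e)$ are intact. Statement 2 of Proposition 2 gives (a).

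*Value at most $\delta$ implies (b).* Let all subnetworks of $\Pi$ have at most $\lambda^2N$ flights. By (8) and statement 3 of Proposition 2, it suffices to prove $\phi(\Pi)\le\zeta$.

Let $\beta_{u,\chi}(\mathbf d)$ be the fraction of lines of direction $\mathbf d$ in block $(u,\chi)$ that are not scattered. Fix a block and two positions $i\ne i'$. Let $S_k=\{v:(u,\chi,i,v)\in\mathcal L^k\}$, and define $S'_k$ likewise for $i'$. For uniform $\mathbf d$ and $v$, the probability that entries $i$ and $i'$ of the line share a subnetwork is

$$\frac1N\sum_k\langle\mathbf T\mathbf 1_{S_k},\mathbf T\mathbf 1_{S'_k}\rangle\le\frac1N\sum_k\Big(\frac{|S_k||S'_k|}N+\lambda^2\sqrt{|S_k||S'_k|}\Big)\le2\lambda^2.$$

The first inequality splits each indicator into its constant and zero-sum parts and applies Fact 2. The second uses $|S_k|\le\lambda^2N$, the identities $\sum_k|S_k|=\sum_k|S'_k|=N$, and Cauchy–Schwarz. A union bound over pairs of positions gives

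$$\sum_{\mathbf d}\beta_{u,\chi}(\mathbf d)^2\le\sum_{\mathbf d}\beta_{u,\chi}(\mathbf d)\le q^2\lambda^2D^q.\tag{9}$$

For each ring, choose $j_e$ to maximize $\phi_{e,j}$. Let $\mu_u(a)$ be the fraction of neighbors $e$ of $u$ with $\pi_{eu}(j_e)=a$. Expectations below are over uniform $u$ and $\chi$. Labeling each $u$ with a maximizer of $\mu_u$ satisfies a fraction $\mathbb E_u\max_a\mu_u(a)$ of the edges. Hence

$$\mathbb E_u\sum_a\mu_u(a)^2\le\mathbb E_u\max_a\mu_u(a)\le\delta.\tag{10}$$

Put $\nu_{u,\chi}(\mathbf d)=\sum_{a:\chi(a)=\mathbf d}\mu_u(a)$. A uniform $\chi$ sends two distinct labels to the same direction with probability $D^{-q}$. Expanding the square and using (10),

$$\mathbb E_{u,\chi}\sum_{\mathbf d}\nu_{u,\chi}(\mathbf d)^2\le\delta+D^{-q}=2D^{-q}.\tag{11}$$

Both sides of the graph are regular, so a uniform edge can be drawn starting from either side. By Cauchy–Schwarz, (9) and (11),

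$$\phi(\Pi)=\mathbb E_{u,\chi}\sum_{\mathbf d}\nu_{u,\chi}(\mathbf d)\,\beta_{u,\chi}(\mathbf d)\le\sqrt{2D^{-q}\cdot q^2\lambda^2D^q}=\sqrt2\,q\lambda<\zeta.\qquad\square$$

**Proof of Theorem 3.** Choose a tuple length $q$ with $\gamma_q\ge1/(1-\sigma)-\varepsilon/2$. Use the construction of Section 5.2 with $\varepsilon/2$ in place of $\varepsilon$. Put $n=\lceil2q^2C/\zeta\rceil$ and apply Fact 1 with $\delta=\zeta^2/(4q^2C)$.

For every $u\in U$ and $a\in[R]$, create a block of $n$ feeders. The list $\mathcal T_{e,j}$ contains, for each neighbor $u$ of $e$, all $n^q$ tuples from block $(u,\pi_{eu}(j))$, with repeated entries allowed. Set $B=n|U|$, and let $N$ be the smallest multiple of $\kappa$ with $\zeta N\ge CB$.

Suppose labels $(j_e),(a_u)$ satisfy every edge. Make each block $(u,a_u)$ a subnetwork and leave every other flight alone. These blocks contain $B$ flights, and all tuples of each option $(e,j_e)$ are intact. Proposition 2 gives (a).

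Now suppose the value is at most $\delta$, and let $\Pi$ be as in (b). Every subnetwork has at most $CB\le\zeta N$ flights. Call a subnetwork *large* if it has more than $C$ flights, and let $\beta_{u,a}$ be the fraction of block $(u,a)$ that lies in large subnetworks. Then

$$\mathbb E_u\sum_a\beta_{u,a}^2\le\mathbb E_u\sum_a\beta_{u,a}\le\frac{CB}{n|U|}=C.$$

A uniform tuple from this block fails to be scattered only if an entry lies in a large subnetwork, or two entries share a subnetwork that is not large. This has probability at most $q\beta_{u,a}+q^2C/n$.

Choose $j_e$ and define $\mu_u$ as in the preceding proof, so that (10) holds. By Cauchy–Schwarz,

$$\phi(\Pi)\le q\,\mathbb E_u\sum_a\mu_u(a)\beta_{u,a}+\frac{q^2C}n\le q\sqrt{\delta C}+\frac\zeta2=\zeta.$$

Proposition 2 gives (b). □

**Proof of Corollary 1.** By Theorem 1 and (4), the single-flight partition achieves the stated factors. Both factors are continuous and increasing in $\sigma$, so it suffices to prove the lower bounds for rational $\sigma$.

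Suppose an algorithm achieves a constant below $\gamma_q$ under (F1). Choose $\varepsilon$ so that this constant is below $\gamma_q-\varepsilon$. Run the algorithm on an instance from Theorem 2 and evaluate its partition by linear programming. The result is below $(\gamma_q-\varepsilon)V$ in case (a), and at least that value in case (b) by (4). Since $V=|A|MN$ is known, this decides SAT.

For (F2), apply the same argument to Theorem 3, with $C$ equal to the size limit in (F2). For (F3), take $C=2$ and $K_0=|\mathcal L|-B$. The partition in case (a) satisfies (F3). Any partition satisfying (F3) has $\sum_k(|\mathcal L^k|-1)\le B$, so at most $2B$ flights lie in subnetworks of size greater than one. Case (b) therefore applies to it.

For the last claim, take these instances with $\varepsilon=\sigma/2$, and let $V_0$ be their optimal profit. Since $\gamma_q\ge1+\sigma$, every admissible bound in case (b) is at least $(1+\sigma/2)V_0$. Add one aircraft and a mandatory round trip between two new airports. Give the trip no products and total cost $(1-\xi)V_0$, for a rational $\xi\in(0,1)$. Under (F3), increase $K_0$ by two.

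Admissible partitions of the new instance restrict to admissible partitions of the old one. Conversely, old admissible partitions extend by two single-flight subnetworks. All values fall by $(1-\xi)V_0$. The optimum is therefore $\xi V_0>0$ in case (a) and at least $\sigma V_0/2$ in case (b). Their ratio exceeds any given constant when $\xi$ is small enough. □

**Proof of Corollary 2.** Choose $q$ with $\gamma_q\ge1/(1-\sigma)-\varepsilon/2$. Apply the reduction of Theorem 2, with $\varepsilon/2$ in place of $\varepsilon$, to any unsatisfiable formula. □

**Proof of Proposition 3.** Every $\mathbf s\in\mathcal S$ satisfies

$$\mathbf h\cdot\mathbf s\le\boldsymbol\alpha\cdot\mathbf b+(\mathbf h-\mathbf G^\top\boldsymbol\alpha)\cdot\mathbf s\le\boldsymbol\alpha\cdot\mathbf b+\mathbf h'\cdot\mathbf s.$$

Take $\mathbf s$ optimal for $r(\mathbf x;\mathbf h)$. It is feasible for every $r(\mathbf x^k;\cdot)$, so $\mathbf h'\cdot\mathbf s\le\sum_kr(\mathbf x^k;\mathbf h^k)$ for every split of $\mathbf h'$. This proves the first claim and shows that the modified value of (3) is at least $\tilde V$.

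By linear programming duality,

$$\tilde V=\boldsymbol\alpha\cdot\mathbf b+\max\big\{(\mathbf h-\mathbf G^\top\boldsymbol\alpha)\cdot\mathbf s-\mathbf c\cdot\mathbf x:\ \mathbf x\in\tilde X,\ \mathbf s\ge0,\ (2)\big\}.$$

Replacing the coefficients by their positive parts $\mathbf h'$ leaves this maximum unchanged, because any sale can be set to zero. The feasible set contains every $\Pi$-feasible pair. Proposition 1, applied to the fares $\mathbf h'$, now shows that the modified value of (3) is at most $\tilde V$. □
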